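# Security Analysis of Safety Tests with a Partly Unknown Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ozisik and Thomas call an off-policy safety test $\alpha$-secure if an attacker who adds $k$ trajectories to $n$ genuine ones is unlikely to make an inferior policy appear better than the behavior policy by more than $\alpha$. Let $\varepsilon=k/(n+k)$, let $\tau$ be the horizon, and let $\rho$ bound the per-step importance ratios. Their level for importance sampling is about $\varepsilon\rho^\tau$, and it requires a known behavior policy.

We allow the behavior policy to be unknown in $d$ states, or in $d$ groups of states that each share an action distribution. For returns in $[0,1]$ and a deterministic evaluation policy, we give a test with

$$\alpha=\varepsilon\sum_{j=0}^{d}\binom{\tau}{j}(\rho-1)^j ,$$

which is the binomial expansion of $\varepsilon\rho^\tau$ cut off at degree $d$. The test is safe and secure at every sample size and does not need $k$. It is consistent on clean data if the ratio bound holds and the unknown action probabilities have a given positive lower bound.

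For $1\le d\le\tau$, an example with $d+2$ states shows that no consistent test has a smaller coefficient as $\varepsilon\to0$. For stochastic evaluation policies the guarantee holds with $\rho$ in place of $\rho-1$. A second example shows that, for fixed $d$, the order $\tau^d$ remains necessary in the worst case.

## 1 Introduction

A safety test decides from logged trajectories whether a new policy may replace the current one. Ozisik and Thomas [1] measured how far forged trajectories can mislead such a test. For importance sampling, the damage is about $\varepsilon i^*$, where $i^*=\rho^\tau$ is the largest importance weight. Their algorithm Panacea reduces the damage by clipping the weights, which introduces a bias that more data does not remove.

Their analysis takes the behavior policy as given. When some decisions were made by people, that part of the policy must be estimated from the data under attack. A forged trajectory can then change the weights of the genuine ones.

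We determine the worst-case cost of this for tests that are consistent on clean data. The attacker may only add trajectories, and the behavior policy is unknown in $d$ groups of states.

1. **A lower bound.** In an example with a deterministic evaluation policy, the unknown states can be exploited in sequence, each amplifying the effect of the previous one. For $d\le\tau$ and $\varepsilon\to0$, every consistent test has $\alpha\ge(1-o(1))\,\varepsilon\sum_{j\le d}\binom\tau j(\rho-1)^j$.
2. **A matching test.** Our algorithm, Wager, subtracts from the importance sampling estimate the profit of a gambler who bets against the fitted behavior policy. It attains this level for every deterministic evaluation policy, whatever the number of states and however rarely they are visited.
3. **Stochastic policies.** Take any two distinct action distributions, the behavior one having full support. For fixed $d$, there is a problem using them whose optimal level has order $\min\{1,\varepsilon\tau^d\}$.

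For $\rho=2$ and $\tau=20$, the coefficient of $\varepsilon$ is $21$, $211$ and $1351$ for $d=1,2,3$, while $i^*$ exceeds one million. At $d=\tau$ the coefficient equals $i^*$, and the level $\varepsilon i^*$ of [1] cannot be improved for any $\varepsilon\le1/i^*$.

## 2 Background

A Markov decision process (MDP) has finite state and action sets $\mathcal S$ and $\mathcal A$ and horizon $\tau$. Its initial distribution, transitions and rewards are unknown. Rewards may depend on the time step and the next state.

A trajectory is $H=(S_0,A_0,R_0,\dots,S_\tau)$, and its return $g(H)=\sum_tR_t$ lies in $[0,1]$. The expected return of a policy $\pi$ is $J(\pi)$. A clean dataset $D$ is a multiset of independent trajectories generated by the behavior policy $\pi_b$. The evaluation policy $\pi_e$ is fixed and known.

A *test* is a real-valued function $L$ of the dataset, and it approves $\pi_e$ if $L(D)$ exceeds a threshold. As with the tests analyzed in [1], $L$ does not depend on that threshold. Examples are the importance sampling (IS) and weighted importance sampling (WIS) estimates minus a Chernoff–Hoeffding (CH) margin. We fix a failure probability $\delta\in(0,1/3)$.

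We use two published facts.

- **The CH inequality [2].** A sum of $n$ independent variables in $[0,b]$ exceeds its mean by more than $b\sqrt{nx/2}$ with probability at most $e^{-x}$. The same holds for the lower tail.
- **Binomial medians [3].** If the mean of a binomial distribution is an integer, it is also a median.

## 3 Related Work

High-confidence off-policy evaluation is developed in [4]. The attack model and the notion of $\alpha$-security are from [1], the closest work to ours. That paper computes the levels of particular tests with $\pi_b$ known, and gives no lower bound over all tests.

Hanna et al. [5] study IS with an estimated behavior policy on clean data. Lobo et al. [6] show experimentally that such estimators can be poisoned through the fitted policy. Kim [7] bounds the effect of appended records on a one-step estimator with capped weights and refitted propensities. These works concern specific estimators. Zhang et al. [8] give upper and lower bounds for offline policy learning with modified transitions. Their guarantees degrade with poor state coverage, whereas our $\alpha$ does not depend on how often a state is visited. We know of no earlier result that identifies the optimal level as a function of $d$.

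Several of our tools are borrowed.

- Lemma 1 is a one-sided form of the usual indistinguishability argument for Huber contamination [9, 10].
- The two MDPs in Theorem 1 are related by a Doob transform, and Theorem 2 uses a classical ballot inequality.
- Importance weighting of $1-g$ appears in [11], per-step control variates in [12], and testing by betting in [11, 13].
- Combining affine statistics by a maximum and a minimum over a union of convex models follows [14].

The new ingredients are the two examples and the schedule of stakes in Section 6.

## 4 Problem Formulation

Let $C_1,\dots,C_d$, with $d\ge1$, be disjoint sets of states, which we call *cells*. A cell may be a single state. A policy is *admissible* if it has prescribed action distributions outside the cells and uses one action distribution throughout each cell.

**Assumption 1.** The behavior policy $\pi_b$ is admissible.

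The user also specifies a nonempty set $\Pi$ of admissible policies under which the test should be accurate.

**Assumption 2.** There are known $\rho\ge1$ and $p>0$ such that every $\pi\in\Pi$ satisfies $\pi_e(a|s)\le\rho\,\pi(a|s)$ for all $s$ and $a$, and $\pi(a|s)\ge p$ whenever $s$ lies in a cell.

We call $\mathcal S$, $\mathcal A$, $\tau$, $\pi_e$, the cells, the prescribed distributions and $\Pi$ a *problem*. For the rest of the paper, $i^*=\rho^\tau$ and

$$\kappa=\sup_{\pi\in\Pi}\ \max_{s\in C_1\cup\dots\cup C_d}\ \max_{a}\ \pi_e(a|s)\Big(\frac1{\pi(a|s)}-1\Big),$$

$$\Phi_r(y)=\sum_{j=0}^r\binom yj\kappa^j,\qquad \Phi=\Phi_d(\tau).$$

We always have $\kappa\le\rho$. If $\pi_e$ is deterministic, then $\kappa\le\rho-1$ and hence $\Phi\le i^*$.

An attack $m$ inspects $D$ and adds $k$ trajectories, producing $m(D,k)$. The added trajectories must have returns in $[0,1]$, but need not be possible in the MDP. We write $n=|D|$ and $\varepsilon=k/(n+k)$.

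**Definition 1 (Security).** A test $L$ is *$\alpha$-secure for $(n,k)$* if, for every MDP and admissible $\pi_b$ with $J(\pi_e)<J(\pi_b)$, and for every attack $m$,

$$\Pr\big(L(m(D,k))>J(\pi_b)+\alpha\big)\le\delta .$$

This is the requirement of [1], imposed on every admissible $\pi_b$ and written with a non-strict inequality. A test that never approves satisfies it, so we also require accuracy.

**Definition 2 (Accuracy).** A test $L$ is *$\Delta$-accurate for $N$* if $\Pr(L(D)\ge J(\pi_e)-\Delta)\ge1-\delta$ for every MDP and every $\pi_b\in\Pi$, where $D$ is clean and has size $N$. It is *consistent* if it is $\Delta_N$-accurate for each $N$, with $\Delta_N\to0$.

**Definition 3 (Optimal Level).** For rational $\varepsilon\in(0,1)$, let $\alpha^*(\varepsilon)$ be the infimum of the $\alpha$ for which some consistent test is $\alpha$-secure whenever $k/(n+k)=\varepsilon$.

## 5 Analysis of Existing Algorithms and Lower Bounds

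Substituting observed action frequencies into the standard estimators fails already with one unknown state. Let $\pi_b$ be uniform on $\{0,1\}$ and let $\pi_e$ always choose action $1$. Action $1$ advances along a chain of $\tau$ states and earns nothing, so $J(\pi_e)=0$. Action $0$ leaves the chain for good. The last state of the chain is the only cell.

Suppose the attacker adds $k=2^{-\tau}n$ copies of the all-ones trajectory with return $1$. As $n\to\infty$, the observed frequency of action $1$ in the cell tends to $2/3$. The IS estimate tends to $\frac34(1-\varepsilon)$ and the WIS estimate to $\frac12$. One minus the IS estimate of $1-g$ tends to more than $\frac14$. By contrast, the test of Section 6 with $\kappa=1$ has level below $(\tau+1)2^{-\tau}$.

Next, we bound what any test can achieve. Subscripts on $J$ indicate the MDP.

**Lemma 1.** *Let $Q$ be the trajectory distribution of an admissible policy $\pi'$ in an MDP $M_0$, and let $P$ be that of $\pi\in\Pi$ in an MDP $M_1$. Suppose that $(1-\varepsilon')Q\le P$ for some $0<\varepsilon'\le\varepsilon$, and that $J_0(\pi_e)<J_0(\pi')\le\zeta$. If $L$ is $\alpha$-secure for $(n,k)$ and $\Delta$-accurate for $n+k$, then $\alpha+\Delta\ge J_1(\pi_e)-\zeta$.*

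*Proof.* Write $P=(1-\varepsilon')Q+\varepsilon'Q'$ for a distribution $Q'$. Draw $n+k$ trajectories from this mixture, and let $X$ count those drawn from $Q'$. Since $X$ is stochastically dominated by a binomial variable with mean $k$, we have $\Pr(X\le k)\ge1/2$.

Given $X=x\le k$, the dataset consists of $n$ draws from $Q$ and an independent batch of $k$ further trajectories. Each value of the batch defines an attack. Security therefore gives $\Pr(L>\zeta+\alpha\mid X=x)\le\delta$, and so

$$\Pr(L\le\zeta+\alpha)\ge(1-\delta)/2>\delta .$$

The dataset is also a clean sample from $P$, so $\Pr(L<J_1(\pi_e)-\Delta)\le\delta$. Hence $\zeta+\alpha\ge J_1(\pi_e)-\Delta$. $\square$

**Definition 4 (Ladder).** Let $1\le d\le\tau$ and $\rho>1$. The *ladder problem* has states $\{0,\dots,d,\bot\}$ and actions $\{0,1\}$. The policy $\pi_e$ always chooses action $1$. The cells are the single states $0,\dots,d-1$. In states $d$ and $\bot$, the behavior policy chooses action $1$. The set $\Pi$ consists of the admissible policies with $1/\rho\le\pi(1|j)\le(1+1/\rho)/2$ for all $j<d$. Thus $\kappa=\rho-1$.

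**Theorem 1.** *In the ladder problem, let $q\in(0,1)$, $\lambda=1+\kappa/q$ and $0<\varepsilon'\le\min\{\varepsilon,\lambda^{-d}\}$. Every test that is $\alpha$-secure for $(n,k)$ and $\Delta$-accurate for $n+k$ satisfies*

$$\alpha+\Delta\ \ge\ \varepsilon'\,\mathbb E\big[\lambda^{\min\{Z,d\}}\big],\qquad Z\sim\mathrm{Binomial}(\tau,q).$$

The proof is in Appendix A. In the attack, a fraction $\varepsilon'\lambda^j$ of the visits to state $j$ are forged. These visits distort the apparent behavior policy in state $j$, and the distortion hides a larger forged fraction in state $j+1$. The combined data look like clean data from another MDP.

The next result shows that growth like $\tau^d$ does not require a deterministic $\pi_e$. Its proof is in Appendix B.

**Theorem 2.** *Let $\nu_e$ and $\nu_b$ be distributions on $\mathcal A$ at total variation distance $\mu>0$, where $\nu_b$ has full support. Let $1\le d\le\tau$. There is a problem with $d$ cells in which $\pi_e$ uses $\nu_e$ in every state and the only member of $\Pi$ uses $\nu_b$ in every state, such that the following holds. For $k\ge1$, every test that is $\alpha$-secure for $(n,k)$ and $\Delta$-accurate for $n+k$ satisfies*

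$$\alpha+\Delta\ \ge\ \frac12\Big(\frac\mu2\Big)^d\min\Big\{1,\ \varepsilon\Big(1+\frac\mu2\Big\lfloor\frac\tau d\Big\rfloor\Big)^d\Big\}.$$

## 6 Wager: An Algorithm for Secure Testing with an Estimated Behavior Policy

Fix a guess $\pi\in\Pi$ for the behavior policy. With the convention $0/0=0$, let

$$w_t=\prod_{t'<t}\frac{\pi_e(A_{t'}|S_{t'})}{\pi(A_{t'}|S_{t'})}.$$

A gambler starts each trajectory with capital $\Phi$ and bets on the logged actions at odds that are fair under $\pi$. We subtract the gambler's profit from $w_\tau g$. The stakes are chosen so that, if the guess is wrong, some betting plan earns enough on average to cancel any upward bias. The gambler never goes into debt, which limits what a forged trajectory can contribute.

**Definition 5 (Plan and Score).** A *plan* $\sigma$ is an ordering of the cells, together with an action $a_i$ for the cell in each position $i$. Let $I_t$ be the position of the cell containing $S_t$, with $I_t=d+1$ if there is none. Define

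$$r_0=d,\qquad r_{t+1}=\min\{r_t,I_t-1\},\qquad K_t=\Phi_{r_t}(\tau-t).$$

Let $B_t=\mathbf 1\{A_t=a_{I_t}\}/\pi(a_{I_t}|S_t)$ if $I_t\le d$, and let $B_t=1$ otherwise. The *score* of $H$ is

$$\psi_{\pi,\sigma}(H)=w_\tau\,(1-g(H))+\sum_{t=0}^{\tau-1}(K_t-K_{t+1})\,w_tB_t .$$

Here $K_tw_t$ is the capital held in reserve and $(K_t-K_{t+1})w_t$ is the stake at step $t$. The quantity $\Phi-\psi_{\pi,\sigma}$ equals $w_\tau g$ minus the profit.

The sequence $K_t$ is nonincreasing, with $K_0=\Phi$ and $K_\tau=1$. Therefore every trajectory, genuine or forged, satisfies

$$0\le\psi_{\pi,\sigma}(H)\le b,\qquad b=i^*\Phi/p. \tag{1}$$

If $\pi_e$ is deterministic, then $K_tw_t\le\rho^{\tau-t}\rho^t$, and we may use $b=i^*(1+\tau/p)$ instead.

**Lemma 2.** *Under Assumptions 1 and 2, let $\pi\in\Pi$ and let $H$ be generated by $\pi_b$.*

1. *If $\pi_b=\pi$, then $\mathbb E\,\psi_{\pi,\sigma}(H)=\Phi-J(\pi_e)$ for every plan $\sigma$.*
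2. *In all cases, $\mathbb E\,\psi_{\pi,\sigma}(H)\ge\Phi-J(\pi_e)$ for some plan $\sigma$ that depends only on $\pi$ and $\pi_b$.*

Every guess thus yields a conservative estimate once we take its least favorable plan. Wager uses the best such guess. Let $\ell_N=\ln(1/\delta)+d|\mathcal A|\ln(\tau N/p)$.

> **Algorithm 1** Wager$(D)$
>
> 1. Set $N=|D|$.
> 2. Compute $\displaystyle F(D)=\inf_{\pi\in\Pi}\max_\sigma\sum_{H\in D}\psi_{\pi,\sigma}(H)+b\Big(1+\sqrt{N\ell_N/2}\Big)$.
> 3. Return $L^{\mathrm W}(D)$, the point of $[0,1]$ nearest to $\Phi-F(D)/N$.

There are $d!\,|\mathcal A|^d$ plans. Each score is a nonnegative combination of products of reciprocals of entries of $\pi$, so it is convex in $\pi$. Step 2 is therefore a convex program when $\Pi$ is convex.

**Theorem 3.** *Under Assumptions 1 and 2, Wager has the following properties in every MDP and for every $n\ge1$.*

1. ***Safety.*** *For clean $D$, $\Pr(L^{\mathrm W}(D)>J(\pi_e))\le\delta$.*
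2. ***Security.*** *For every dataset $D$, every $k$ and every attack $m$,*
$$L^{\mathrm W}(m(D,k))\le(1-\varepsilon)L^{\mathrm W}(D)+\varepsilon\Phi .$$
*Consequently, Wager is $\varepsilon\Phi$-secure for all $(n,k)$.*
3. ***Accuracy.*** *Wager is $\Delta_n$-accurate for $n$, and hence consistent, with*
$$\Delta_n=b\left(\frac1n+\sqrt{\frac{\ell_n}{2n}}+\sqrt{\frac{\ln(1/\delta)+d\ln(d|\mathcal A|)}{2n}}\right).$$

Part 2 implies the hypothesis of Lemma 5 of [1], so Wager is also quasi-$\varepsilon\Phi$-secure in the sense of that paper. Combining the upper and lower bounds gives the optimal level.

**Corollary 1.** *Every problem satisfying Assumption 2 has $\alpha^*(\varepsilon)\le\min\{1,\varepsilon\Phi\}$. In the ladder problem, the following also hold.*

1. *If $\varepsilon<\rho^{-d}$ and $q=(\rho-1)/(\varepsilon^{-1/d}-1)$, then $\alpha^*(\varepsilon)\ge(1-q)^\tau\varepsilon\Phi$. Therefore*
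$$\lim_{\varepsilon\to0}\frac{\alpha^*(\varepsilon)}{\varepsilon}=\sum_{j=0}^d\binom\tau j(\rho-1)^j .$$
2. *For every $\varepsilon$, with $\Gamma=(1+(\rho-1)\tau/d)^d$,*
$$\tfrac12\min\{1,\varepsilon\Gamma\}\le\alpha^*(\varepsilon)\le\min\{1,e^d\varepsilon\Gamma\}.$$
3. *If $d=\tau$, then $\alpha^*(\varepsilon)=\min\{1,\varepsilon i^*\}$ for every $\varepsilon$.*

*The limit in part 1 is unchanged if security is required only for $\pi_b\in\Pi$.*

**Corollary 2.** *In the problem of Theorem 2, $\alpha^*(\varepsilon)=\Theta(\min\{1,\varepsilon\tau^d\})$, with constants that depend only on $d$, $\nu_e$ and $\nu_b$.*

Appendix C proves the results of this section. Table 1 compares them with [1].

**Table 1:** Security levels as $n\to\infty$ with $\varepsilon$ fixed.

| Test | Behavior policy | $\alpha$ | Consistent |
|---|---|---|---|
| CH, IS [1] | known | $\varepsilon i^*$ | yes |
| Panacea (CH, IS), clipping at $c<i^*$ [1] | known | $\varepsilon c$ | not in general |
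| Wager | unknown in $d$ cells | $\varepsilon\Phi$ | yes |
| Any consistent test, ladder problem | unknown in $d$ states | at least $(1-o(1))\varepsilon\Phi$ as $\varepsilon\to0$ | yes |

The number of cells cannot be replaced by a count of parameters. For $d=\tau$ and a given $\varepsilon<1/i^*$, the lower bound uses only two behavior policies. Interpolating their log-odds in the cells gives a one-parameter logistic model. No test that is consistent and secure throughout this model has a level below $\varepsilon i^*$.

## 7 Conclusion

For deterministic evaluation policies and $d\le\tau$, the optimal worst-case coefficient of $\varepsilon$ as $\varepsilon\to0$ is the binomial expansion of $i^*$ truncated at degree $d$. Recording the true action probabilities in all but a few cells therefore reduces this coefficient from exponential to polynomial in the horizon.

The results have several limits.

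- For $d<\tau$ and larger $\varepsilon$, our bounds on the ladder differ by a factor of up to $2e^d$.
- For stochastic $\pi_e$ we determine the order in $\tau$ but not the constant, and $\Phi$ can exceed $i^*$ when the policies are close.
- The accuracy bound still scales with $i^*$, as it does for CH with IS, and the number of plans grows quickly with $d$.
- As in [1], security concerns false approvals caused by added trajectories. It does not cover edits or deletions, and an attacker can still cause a good policy to be rejected.

## References

[1] P. Ozisik and P. S. Thomas. Security analysis of safe and Seldonian reinforcement learning algorithms. *NeurIPS*, 2020.

[2] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[3] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

[4] P. S. Thomas, G. Theocharous and M. Ghavamzadeh. High-confidence off-policy evaluation. *AAAI*, 2015.

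[5] J. Hanna, S. Niekum and P. Stone. Importance sampling policy evaluation with an estimated behavior policy. *ICML*, 2019.

[6] E. Lobo, H. Singh, M. Petrik, C. Rudin and H. Lakkaraju. Data poisoning attacks on off-policy policy evaluation methods. *UAI*, 2022.

[7] K. Kim. Data-poisoning audits for causal effect estimation. arXiv:2607.19692, 2026.

[8] X. Zhang, Y. Chen, J. Zhu and W. Sun. Corruption-robust offline reinforcement learning. arXiv:2106.06630, 2021.

[9] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.

[10] M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

[11] N. Karampatziakis, P. Mineiro and A. Ramdas. Off-policy confidence sequences. *ICML*, 2021.

[12] N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.

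[13] G. Shafer. Testing by betting: a strategy for statistical and scientific communication. *JRSS A*, 2021.

[14] A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355, 2018.

## A Proof of Theorem 1

Let $u_j=\varepsilon'\lambda^j$ for $0\le j\le d$, and let $u_\bot=0$. Since $q\lambda=q+\kappa$ and $\lambda>\rho$, for every $j<d$ we have

$$(1-q)u_j+qu_{j+1}=\rho u_j<u_{j+1}\le1. \tag{2}$$

We define two MDPs, each with a behavior policy. Both start in state $0$. In both, states $d$ and $\bot$ are absorbing, and action $0$ in a state $j<d$ leads to $\bot$. The remaining probabilities in a state $j<d$ are as follows.

| Event | $M_1$ with $\pi$ | $M_0$ with $\pi'$ |
|---|---|---|
| choose action $0$ | $1-1/\rho$ | $\dfrac{1-1/\rho}{1-u_j}$ |
| choose action $1$ | $1/\rho$ | $\dfrac{1-\rho u_j}{\rho(1-u_j)}$ |
| after action $1$, stay in $j$ | $1-q$ | $\dfrac{(1-q)(1-u_j)}{1-\rho u_j}$ |
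| after action $1$, move to $j+1$ | $q$ | $\dfrac{q(1-u_{j+1})}{1-\rho u_j}$ |

By (2), all entries are nonnegative and each pair of alternatives sums to one. Also, $\pi\in\Pi$ and $\pi'$ is admissible.

Let $P$ and $Q$ be the trajectory distributions of the two columns. Each possible step $(s,a,s')$ from a cell has probability under $Q$ equal to $(1-u_{s'})/(1-u_s)$ times its probability under $P$. Steps from the absorbing states have equal probabilities. The product telescopes, so every sequence $x$ of states and actions satisfies

$$(1-\varepsilon')\,Q(x)=(1-u_{S_\tau})\,P(x). \tag{3}$$

Fix $\zeta\in(0,1)$. Rewards are paid only at the last step. If $S_\tau=\bot$, both MDPs pay $\zeta$. Otherwise $M_0$ pays $0$, while $M_1$ pays $1$ with probability $u_{S_\tau}$ and $0$ with the remaining probability.

By (3), $(1-\varepsilon')Q(H)=P(H)$ whenever $g(H)\ne1$. Also, $Q(H)=0$ whenever $g(H)=1$. Hence $(1-\varepsilon')Q\le P$.

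The policy $\pi_e$ never reaches $\bot$, whereas $\pi'$ does so with positive probability. Thus $0=J_0(\pi_e)<J_0(\pi')\le\zeta$. In $M_1$, the final state under $\pi_e$ is distributed as $\min\{Z,d\}$, so

$$J_1(\pi_e)=\varepsilon'\,\mathbb E\big[\lambda^{\min\{Z,d\}}\big].$$

Apply Lemma 1 and let $\zeta\to0$. $\square$

## B Proof of Theorem 2

We first recall a ballot inequality.

**Lemma 3.** *Let $X_1,\dots,X_h$ be independent, identically distributed, bounded, and at most $1$. The probability that all $h$ partial sums are positive is at least $\mathbb EX_1$.*

*Proof.* Let $Y$ be the least of the $h$ partial sums. Let $V_i$ be the minimum of $0$ and the first $i$ partial sums. Separating the first increment gives $\mathbb EY=\mathbb EX_1+\mathbb EV_{h-1}$. Since $V_h=Y-Y_+$ and $V_h\le V_{h-1}$,

$$\mathbb EY_+=\mathbb EX_1+\mathbb EV_{h-1}-\mathbb EV_h\ge\mathbb EX_1 .$$

Finally, $Y\le X_1\le1$ gives $Y_+\le\mathbf 1\{Y>0\}$. $\square$

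**The problem.** Choose $E\subset\mathcal A$ with $\nu_e(E)-\nu_b(E)=\mu$, and let $\xi(a)=\mathbf 1\{a\in E\}-\nu_b(E)$. Then $|\xi|<1$, and $\xi$ has mean $0$ under $\nu_b$ and mean $\mu$ under $\nu_e$. Let $h=\lfloor\tau/d\rfloor$. For $1\le j\le d$, *phase $j$* consists of the steps $(j-1)h\le t<jh$.

The states are the action sequences of length at most $\tau$. A sequence is *alive* if every nonempty partial sum of $\xi(A_t)-\mu/2$, taken within a phase from the start of that phase, is positive. The cell $C_j$ consists of the alive sequences with length in $[(j-1)h,jh)$. Outside the cells, the behavior policy uses $\nu_b$.

**The two distributions.** In both MDPs, the initial state is the empty sequence and each action is appended to the state. Set

$$\lambda=1+\mu h/2,\qquad \varepsilon'=\min\{\varepsilon,\lambda^{-d}\},\qquad\theta_j=\varepsilon'\lambda^{j-1}\le1\quad(1\le j\le d+1).$$

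Let $\pi$ use $\nu_b$ everywhere. Define the admissible policy $\pi'$ by $\pi'(a|s)=\nu_b(a)(1-\theta_j\xi(a))$ for $s\in C_j$. Let $P$ and $Q$ be the distributions induced by $\pi$ and $\pi'$. Since $1-z\le e^{-z}$, every full action sequence $x$ satisfies

$$(1-\varepsilon')\frac{Q(x)}{P(x)}\le e^{-U},\qquad U=\varepsilon'+\sum_{j=1}^d\ \sum_{t:\,S_t\in C_j}\theta_j\,\xi(A_t).$$

Consider the running value of $U$, which starts at $\theta_1$. If the sequence is alive after $i$ steps of phase $j$, this value is at least $\theta_j(1+\mu i/2)$. This follows by induction on $j$, because the bound at $i=h$ equals $\theta_{j+1}$.

A step of phase $j$ at which the sequence ceases to be alive lowers the value by less than $\theta_j$, and no cell is visited afterwards. Hence $U\ge0$ always. For a sequence that stays alive, $U\ge\theta_{d+1}$, and so $e^{-U}\le1-\theta_{d+1}/2$.

**The rewards.** Fix $\zeta\in(0,1)$ and pay rewards only at the last step.

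- If $A_0\notin E$, in which case the sequence is not alive, both MDPs pay $\zeta$.
- If the full sequence is alive, $M_1$ pays $1$ with probability $\theta_{d+1}/2$.
- All other rewards are $0$.

The bounds on $U$ give $(1-\varepsilon')Q\le P$. In the initial state, $\pi'$ gives $E$ probability at most $\nu_b(E)<\nu_e(E)$. Thus $J_0(\pi_e)<J_0(\pi')\le\zeta$.

Under $\pi_e$ the phases are independent, and by Lemma 3 each is survived with probability at least $\mu/2$. Therefore

$$J_1(\pi_e)\ge(\mu/2)^d\,\theta_{d+1}/2,\qquad\theta_{d+1}=\min\{1,\varepsilon\lambda^d\}.$$

Apply Lemma 1 and let $\zeta\to0$. $\square$

## C Analysis of Wager

### C.1 Proof of Lemma 2

Let $\mathbb E_t$ denote expectation given the trajectory up to and including $S_t$. This information determines $r_{t+1}$ and $K_{t+1}$.

**Part 1.** If $\pi_b=\pi$, then $\mathbb E_tw_{t+1}=w_t$ and $\mathbb E_tB_t=1$. Hence

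$$K_tw_t+\sum_{t'<t}(K_{t'}-K_{t'+1})w_{t'}B_{t'}$$

is a martingale. It starts at $\Phi$ and ends at $\psi_{\pi,\sigma}+w_\tau g$. Since $\mathbb E[w_\tau g]=J(\pi_e)$, the claim follows.

**Part 2.** For each cell, consider the number $\max_a\pi_b(a|s)/\pi(a|s)-1$. It is nonnegative and does not depend on which state $s$ of the cell is used. Let $\sigma$ order the cells so that these numbers are $\eta_1\ge\dots\ge\eta_d$, and let $a_i$ be a maximizing action in position $i$. Put $\eta_{d+1}=0$. Define the smaller weights

$$v_t=\prod_{t'<t}\frac{\pi_e(A_{t'}|S_{t'})}{\max\{\pi(A_{t'}|S_{t'}),\,\pi_b(A_{t'}|S_{t'})\}}\le w_t .$$

*One step.* Writing $\eta=\eta_{I_t}$, we claim that

$$\mathbb E_tB_t=1+\eta,\qquad(1-\kappa\eta)\,v_t\le\mathbb E_tv_{t+1}\le v_t. \tag{4}$$

The equality follows from the definition of $B_t$ and the choice of the $a_i$. If $\eta=0$, then $\pi$ and $\pi_b$ agree in $S_t$, and $\mathbb E_tv_{t+1}=v_t$. If $\eta>0$, then $S_t$ lies in a cell. Omitting the state from the notation,

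$$\mathbb E_tv_{t+1}=v_t\Big(1-\sum_a\frac{\pi_e(a)}{\pi(a)}\big(\pi(a)-\pi_b(a)\big)_+\Big).$$

The vector $\nu=((1+\eta)\pi-\pi_b)/\eta$ is a probability distribution, and

$$\pi(a)-\pi_b(a)=\eta\,(\nu(a)-\pi(a))\le\eta\,\nu(a)(1-\pi(a)).$$

By the definition of $\kappa$, the sum above lies between $0$ and $\eta\kappa\sum_a\nu(a)=\eta\kappa$. This proves (4).

*A submartingale.* Define

$$G_t=\eta_{r_t+1}\,\kappa^{r_t+1}\binom{\tau-t}{r_t+1},\qquad X_t=(K_t-G_t)\,v_t+\sum_{t'<t}(K_{t'}-K_{t'+1})\,v_{t'}B_{t'} .$$

The term $G_t$ sets aside expected winnings to pay for later visits to cells in positions after $r_t$. We have $G_0=0$ because $\eta_{d+1}=0$, and $G_\tau=0$ because the binomial coefficient vanishes. Both $K_{t+1}$ and $G_{t+1}$ are nonnegative and are determined before $A_t$ is drawn. Thus (4) gives

$$\mathbb E_tX_{t+1}-X_t\ \ge\ v_t\Big[\eta\big(K_t-(1+\kappa)K_{t+1}\big)+G_t-G_{t+1}\Big]. \tag{5}$$

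We show that the bracket is nonnegative. Let $y=\tau-t-1$ and $r=r_t$. With $\Phi_{-1}=0$, Pascal's rule gives

$$\Phi_j(y+1)=\Phi_j(y)+\kappa\,\Phi_{j-1}(y)\qquad(j\ge0). \tag{6}$$

First suppose that $I_t>r$. Then $r_{t+1}=r$ and $\eta\le\eta_{r+1}$. By (6) and Pascal's rule,

$$K_t-(1+\kappa)K_{t+1}=-\kappa^{r+1}\binom yr,\qquad G_t-G_{t+1}=\eta_{r+1}\,\kappa^{r+1}\binom yr .$$

The bracket equals $(\eta_{r+1}-\eta)\kappa^{r+1}\binom yr\ge0$.

Next suppose that $I_t=i\le r$. Then $r_{t+1}=i-1$, $\eta=\eta_i$ and $K_t\ge\Phi_i(y+1)$. By (6),

$$K_t-(1+\kappa)K_{t+1}\ge\Phi_i(y)-\Phi_{i-1}(y)=\kappa^i\binom yi .$$

Since $G_{t+1}=\eta_i\kappa^i\binom yi$, the bracket is at least $G_t\ge0$.

*Conclusion.* By (5), $\mathbb EX_\tau\ge X_0=\Phi$. Since $v_t\le w_t$ and all their coefficients in the score are nonnegative, $\psi_{\pi,\sigma}\ge X_\tau-v_\tau g$.

At every step, $\pi_b\,\pi_e/\max\{\pi,\pi_b\}\le\pi_e$. Multiplying over the steps of a trajectory gives $\mathbb E[v_\tau g]\le J(\pi_e)$. Therefore $\mathbb E\psi_{\pi,\sigma}\ge\Phi-J(\pi_e)$. $\square$

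### C.2 Proof of Theorem 3

**Safety.** A policy in $\Pi$ is determined by $d|\mathcal A|$ log-probabilities in $[\ln p,0]$. Split this range into at most $1+\tau n\ln(1/p)\le\tau n/p$ intervals of length at most $1/(\tau n)$. From each resulting box that meets $\Pi$, choose a representative $\pi^\circ\in\Pi$. Let $\sigma^\circ$ be the plan that part 2 of Lemma 2 assigns to it.

There are at most $(\tau n/p)^{d|\mathcal A|}$ representatives. By (1), the CH inequality and a union bound, with probability at least $1-\delta$ all of them satisfy

$$\sum_{H\in D}\psi_{\pi^\circ,\sigma^\circ}(H)\ge n\big(\Phi-J(\pi_e)\big)-b\sqrt{n\ell_n/2}.$$

Let $\pi\in\Pi$ lie in the box of $\pi^\circ$. Each term of the score contains at most $\tau$ reciprocals of entries of $\pi$, and nothing else in it depends on $\pi$. Hence

$$\psi_{\pi,\sigma^\circ}\ge e^{-1/n}\,\psi_{\pi^\circ,\sigma^\circ}\ge\psi_{\pi^\circ,\sigma^\circ}-b/n .$$

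On the event above, it follows that $F(D)\ge n(\Phi-J(\pi_e))$. Since $J(\pi_e)\ge0$, this gives $L^{\mathrm W}(D)\le J(\pi_e)$.

**Security.** Scores are nonnegative and $N\ell_N$ increases with $N$. Therefore $F(m(D,k))\ge F(D)$, and

$$\Phi-\frac{F(m(D,k))}{n+k}\le\Phi-\frac{F(D)}{n+k}=(1-\varepsilon)\Big(\Phi-\frac{F(D)}n\Big)+\varepsilon\Phi .$$

If $\Phi-F(D)/n\le1$, the right side is at most the nonnegative number $(1-\varepsilon)L^{\mathrm W}(D)+\varepsilon\Phi$, which therefore bounds $L^{\mathrm W}(m(D,k))$. Otherwise $L^{\mathrm W}(D)=1$, and the claimed bound is at least $1$ because $\Phi\ge1$.

On the safety event, $L^{\mathrm W}(m(D,k))\le J(\pi_e)+\varepsilon\Phi$ thus holds for all $k$ and $m$ at once. This implies $\varepsilon\Phi$-security.

**Accuracy.** Let $\pi_b\in\Pi$. There are at most $(d|\mathcal A|)^d$ plans. By part 1 of Lemma 2, the CH inequality and a union bound, with probability at least $1-\delta$,

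$$\max_\sigma\sum_{H\in D}\psi_{\pi_b,\sigma}(H)\le n\big(\Phi-J(\pi_e)\big)+b\sqrt{n\big(\ln(1/\delta)+d\ln(d|\mathcal A|)\big)/2}.$$

Taking $\pi=\pi_b$ in the infimum gives $\Phi-F(D)/n\ge J(\pi_e)-\Delta_n$. Since $J(\pi_e)\le1$, the same bound holds for $L^{\mathrm W}(D)$. $\square$

### C.3 Proof of Corollary 1

The general upper bound follows from Theorem 3 and $L^{\mathrm W}\le1$. For the lower bounds, let $n\to\infty$ with $\varepsilon$ fixed. Theorem 1 then gives

$$\alpha^*(\varepsilon)\ge\varepsilon'\,\mathbb E\big[\lambda^{\min\{Z,d\}}\big]$$

for every permitted $q$ and $\varepsilon'$.

**Part 1.** The stated $q$ lies in $(0,1)$ and gives $\lambda=\varepsilon^{-1/d}$, so we may take $\varepsilon'=\varepsilon$. Since $q\lambda\ge\kappa$,

$$\mathbb E\big[\lambda^{\min\{Z,d\}}\big]\ge\sum_{j=0}^d\binom\tau j(q\lambda)^j(1-q)^{\tau-j}\ge(1-q)^\tau\,\Phi .$$

As $\varepsilon\to0$ we have $q\to0$, which gives the limit.

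**Part 2.** For the upper bound,

$$\Phi\le\sum_{j=0}^d\Big(\frac{\kappa\tau}d\Big)^j\frac{d^j}{j!}\le e^d\,\Gamma .$$

For the lower bound with $d<\tau$, take $q=d/\tau$ and $\varepsilon'=\min\{\varepsilon,1/\Gamma\}$. Then $\lambda^d=\Gamma$, and $\Pr(Z\ge d)\ge1/2$ because $Z$ has mean $d$. The case $d=\tau$ follows from part 3.

**Part 3.** If $d=\tau$, then $\Phi=i^*$, and $\mathbb E\lambda^Z=(1-q+q\lambda)^\tau=i^*$ for every $q$. Any positive $\varepsilon'\le\varepsilon$ with $\varepsilon'<1/i^*$ is permitted once $q$ is close enough to $1$. The supremum over these $\varepsilon'$ gives $\alpha^*(\varepsilon)\ge\min\{1,\varepsilon i^*\}$.

**Security only on $\Pi$.** Choose $\rho_0<\rho$ so that $1/\rho_0$ is in the interior of the interval in Definition 4. Run the construction of Appendix A with $\rho_0$ in place of $\rho$, with $\varepsilon'=\varepsilon$, and with $q$ chosen so that $\lambda=\varepsilon^{-1/d}$.

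Then $u_j\le\varepsilon^{1/d}$ for $j<d$, so $\pi'$ tends to $\pi$ as $\varepsilon\to0$. Both policies therefore lie in $\Pi$ for small $\varepsilon$. Lemma 1 uses security only under $\pi'$, so the argument for part 1 bounds the lower limit by $\sum_{j\le d}\binom\tau j(\rho_0-1)^j$. Let $\rho_0$ increase to $\rho$. $\square$

### C.4 Proof of Corollary 2

For the lower bound, let $n\to\infty$ in Theorem 2 and use $\lfloor\tau/d\rfloor\ge\tau/(2d)$. For the upper bound, Assumption 2 holds because $\nu_b$ has full support, and $\kappa$ depends only on $\nu_e$ and $\nu_b$. Corollary 1 and the inequality $\Phi\le(1+\kappa\tau)^d$ complete the proof. $\square$
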